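# Identification of a Condorcet Winner Die under Limited Overlap: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A *die*, or team, is a set of $m$ out of $n$ totally ordered arms. This work asks how many duels are needed to find a die that beats every disjoint die, when two dueling dice may share at most $s$ arms and only the winner is observed. We assume that no duel is a tie and that better arms never hurt. We do not assume transitivity over dice. For noiseless duels and $n\ge 3m$, the optimal expected cost of an error-free algorithm is $n+\Lambda$ up to a factor $O(m^2)$, where $\Lambda$ is an explicit ratio of binomial coefficients. There is a threshold at half overlap: $O(n+m^2\log^2 m)$ duels suffice if $s\ge (m-1)/2$, while below this value $\Lambda$ grows exponentially in $m-2s$. For $s=0$, the dueling teams problem, the base of the exponential is exactly $3\sqrt3/(3\sqrt3-2)\approx1.626$. It becomes an explicit constant $\approx1.577$ if a fixed error probability in $(0,1/4]$ is allowed. The lower bounds hold even for totally ordered dice. We also treat noisy duels, and rivals that overlap the winner.

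**key words:** *Condorcet winner die, dueling teams, non-transitivity, sample complexity*

## 1. Introduction

Dice cannot always be ranked by strength. Among $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$, each die beats the next one, cyclically, with probability $5/9$. Gardner [3] popularized such cycles, and Lu and Kijima [8] studied when a set of dice nevertheless has a strongest member. The same difficulty arises for teams: a ranking of the players need not give a ranking of the teams.

In the dueling bandit problem [12], a learner gathers information by noisy comparisons of two arms. Ren et al. [10] studied the identification of the best $m$ arms. Maiti et al. [9] and Saad et al. [11] studied the identification of a Condorcet winner without a total order. These works allow any two arms to be compared directly, which is impossible when only sets of arms can duel.

The closest work to ours is the dueling teams problem of Cohen et al. [1]. Only disjoint teams of size $m$ may duel, and the goal is a team that beats every disjoint team. The teams are assumed to be totally ordered, consistently with an order of the players. Their bound for noisy duels depends on a parameter that can vanish even when there is no noise. For noiseless duels they gave an upper bound $O(mn\log m+2^{5m}m^2\log m)$, a polynomial bound for additive strengths, and a lower bound $n-2m$. They left open the cost of checking a winner for non-additive orders, and showed that a polynomial check would give a polynomial identification algorithm.

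Lu, Hatano, Kijima and Takimoto [7] introduced the dueling dice problem, and obtained a polynomial sample complexity with no total order over dice. Their model also differs from [1] in other respects. Dice may overlap freely, a duel is decided by one random face of each die, and the learner sees those faces. It is therefore natural to ask what makes a winner hard to find from wins and losses alone: the failure of transitivity, or the restriction on overlap.

**(1) Our result.**

We show that, when better arms never hurt and there are no ties, it is the overlap. Suppose that each of two dueling dice must have at least $d$ arms that the other lacks. The output must beat every die that differs from it in at least $k\ge d$ arms. The case $d=k=m$ has the duels and the goal of [1], and $d=k=1$ has those of [7]. Put $r=2d-k$. We define in (2) an explicit quantity $\Lambda$, which is $1$ for $r\le2$ and $2^{\Theta(r)}$ for $r\ge3$. For noiseless duels and $n\ge3m$ we prove the following.

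- Without transitivity, an error-free algorithm uses $O(n+m^2\log^2m+d^2\Lambda)$ duels in expectation (Theorem 3.1).
- Even with a total order over dice, every error-free algorithm needs $\Omega(n+\Lambda)$ duels (Theorem 4.1).
- For $d=k=m$, the exponential term has base $c_0\approx1.626$ without error, and base $c_1\approx1.577$ with a fixed error probability in $(0,1/4]$ (Lemma 2.2 and Theorem 5.1).

Thus transitivity saves an error-free learner at most a factor $O(m^2)$ in the worst case. For $k=m$ and overlap $s=m-d$ we have $r=m-2s$, which gives the threshold at one half. The endpoint $s=0$ also rules out the polynomial check asked about in [1].

Theorems 3.1 and 4.1 cover noisy duels as well. Theorem 3.7 gives a polynomial bound for $r\le1$ that tolerates ties, provided the winning probabilities are monotone and a dominating die has a known advantage.

Our search for an informative swap (Lemma 3.2) develops the witness technique of [1], where the idea of first reducing to $O(m)$ arms also appears. Our reduction uses sampling in the manner of Floyd and Rivest [2]. The main new step is to certify a candidate by duels between two evenly matched dice, each duel excluding many possible rivals at once. The lower bound shows that this kind of certificate is nearly optimal.

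## 2. Preliminary

### 2.1 Monotone duels of dice

The arms $[n]$ carry an unknown total order $\succ$. A *die* is an $m$-subset of $[n]$. Throughout, $m\ge2$, $n\ge2m$ and $1\le d\le k\le m$.

The *distance* between dice $\alpha$ and $\beta$ is $|\alpha\setminus\beta|$. A duel $(\alpha,\beta)$ is *legal* if the distance is at least $d$. Playing it returns an independent Bernoulli variable with mean $\mu_{\alpha\beta}=1-\mu_{\beta\alpha}$, and nothing else. We say $\alpha$ *beats* $\beta$ if $\mu_{\alpha\beta}>1/2$.

The *gap* $h$ is the minimum of $|\mu_{\alpha\beta}-\mu_{\beta\alpha}|$ over legal duels. Except in Section 3.5, we assume $h>0$. Duels are *noiseless* if $h=1$.

We say $\alpha$ *dominates* $\beta$, written $\alpha\sqsupseteq\beta$, if for every $\ell$ it contains at least as many of the $\ell$ best arms as $\beta$ does. Our structural assumption is the following.

> **Monotonicity.** Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be legal. If $\alpha$ beats $\beta$, $\alpha'\sqsupseteq\alpha$ and $\beta\sqsupseteq\beta'$, then $\alpha'$ beats $\beta'$.

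In particular, $\alpha\sqsupseteq\beta$ implies that $\alpha$ beats $\beta$ in a legal duel, since otherwise each would beat the other.

Monotonicity holds for the consistent orders of [1]. These are the total orders over dice in which replacing an arm by a better one always improves a die. It also holds for rolled dice,

$$\mu_{\alpha\beta}=\frac1{m^2}\sum_{i\in\alpha}\sum_{j\in\beta}\mu_{ij},\tag{1}$$

provided $\mu_{il}\ge\mu_{jl}$ for all $l$ whenever $i\succ j$. This includes the cycle in Section 1. The proviso is stronger than the assumption on arms in [7], but we do not require the form (1).

### 2.2 The identification problem

**Definition 2.1:** A *rival* of a die $\omega$ is a die at distance at least $k$ from $\omega$. A *$k$-winner* is a die that beats all its rivals. The problem is to output a $k$-winner with probability at least $1-\gamma$, using legal duels.

The $m$ best arms form a $k$-winner, but there may be others. Let $r=2d-k$, so that $r\le d$. Define $\Lambda=1$ if $r\le1$, and otherwise

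$$\Lambda=\max_{1\le x\le r-1}\binom{2d-1-x}{y_x}\Big/\binom{k}{y_x},\qquad y_x=\left\lceil\frac{d+x}2\right\rceil .\tag{2}$$

We often use the inequality

$$\binom Ny\Big/\binom{N-1}y=\frac N{N-y}\ge\frac43\qquad(d/2\le y<N\le2d).\tag{3}$$

**Lemma 2.2:** If $r\ge2$, then $(4/3)^{r-2}\le\Lambda\le16^r$. If $d=k=m$, then $\Lambda$ equals $c_0^m$ up to a factor polynomial in $m$, where $c_0=3\sqrt3/(3\sqrt3-2)$.

*Proof:* The ratio in (2) is the product of $N/(N-y_x)$ over $k<N\le2d-1-x$. Taking $x=1$ and using (3) gives the lower bound. If $x\le d/2$, then $y_x\le3N/4$, so each factor is at most $4$. If $x>d/2$, the ratio is at most $4^d\le16^r$.

For $d=k=m$, put $t=m-x$ and $z=2/(3\sqrt3)$. The ratio equals

$$\binom{m+t-1}{t-1}\Big/\binom{t-1+\lfloor t/2\rfloor}{t-1}.$$

By Stirling's formula, the denominator is $z^{-t}$ up to a polynomial factor. The numbers $\binom{m+t-1}{t-1}z^{t-1}(1-z)^{m+1}$, for $t\ge1$, form a negative binomial distribution. Its mean is $mz/(1-z)+O(1)$, where $z/(1-z)<0.63$, and its variance is $O(m)$. Its largest term with $t<m$ therefore lies between $\Omega(1/m)$ and $1$. Finally, $c_0=1/(1-z)$. ∎

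## 3. Winner Identification Algorithm

We describe the algorithm in terms of *comparisons*, each of which tells which die of a legal duel beats the other. Noise is handled in Section 3.4.

The algorithm works on a *pool* $R$ of arms. It records relations $i\succ j$ and keeps them transitively closed. Let $\Gamma$ be the graph on $R$ whose edges are the pairs with no recorded relation. Its components are called *blocks*.

An arm related to both ends of an edge lies on the same side of both, by transitivity. Hence the blocks are intervals of the true order on $R$, and their order is known. The pool is *saturated* if

$$\sum_{\text{blocks }C}\lfloor|C|/2\rfloor\le d-1 .\tag{4}$$

Every block then has at most $2d-1$ arms, and (4) persists when blocks split.

In a duel, an arm is *shared* if it lies in both dice and *idle* if it lies in neither. The template, tests and covering family in Algorithm 1 are defined in Section 3.3.

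**Algorithm 1** Winner Identification

1. $R\leftarrow$ Reduce$([n])$.
2. Saturate$(R)$.
3. Number the arms of $R$ as $1,2,\dots$, block by block, with the best block first.
4. Set $\omega\leftarrow\{1,\dots,m\}$. Let $U$ be the block containing both $m$ and $m+1$, or $\emptyset$ if there is none.
5. If $|U|\le k$, return $\omega$.
6. Compare the template, and then every test of a covering family.
7. If the first die wins every test, return $\omega$.
8. Apply Lemma 3.2 to the template and a lost test, repeatedly, until some block splits. Go to line 3.

**Algorithm 2** Saturate$(R)$

1. Start with no recorded relations. While (4) fails, do lines 2–4.
2. In distinct blocks, choose connected sets $A_1,\dots,A_p$ of even sizes with total size $2d$.
3. Give half of each $A_i$ to $\alpha$ and the other half to $\beta$. Add $m-d$ further arms of $R$ to both dice.
4. Compare $(\alpha,\beta)$, and apply Lemma 3.2 to the duels $(\alpha,\beta)$ and $(\beta,\alpha)$.

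**Algorithm 3** Reduce$(R)$

1. While $|R|>208m$, do lines 2–6. Then return $R$.
2. Choose $P\subseteq R$ of size $52m$ uniformly at random, and call Saturate$(P)$.
3. Starting from the best block, form consecutive minimal unions of blocks $P_0,P_1,P_2,P_3$ with at least $2m,m,m,m$ arms, respectively.
4. Choose dice $\alpha\subseteq P_1$, $\delta\subseteq P_2$ and $\beta\subseteq P_3$.
5. Change $\alpha$ into $\beta$ one arm at a time. Find consecutive dice $S\cup\{a\}$ and $S\cup\{b\}$ such that the first beats $\delta$ and the second loses to $\delta$.
6. Delete every $c\in R\setminus P$ for which $S\cup\{c\}$ loses to $\delta$.

**Theorem 3.1:** Assume monotonicity and $h>0$, and let $Q=n+m^2\log^2m+d^2\Lambda$.

(a) For noiseless duels, Algorithm 1 returns a $k$-winner with probability one and uses $O(Q)$ duels in expectation.

(b) For an unknown gap $h$ and $\gamma\in(0,1/4]$, it can be implemented with error probability at most $\gamma$ and an expected number of duels

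$$O\big(Qh^{-2}(\log\log(4/h)+\log(Q/\gamma))\big).$$

If $k\ge2d-1$, then $Q=O(n+m^2\log^2m)$ and lines 6–8 are never reached.

### 3.1 Analysis of Algorithm 2

**Lemma 3.2:** Let $|R|=O(m)$, and let $A_1,\dots,A_p$ be disjoint connected vertex sets of $\Gamma$. Suppose that two legal duels differ by a permutation of the arms inside each $A_i$, and that the first die wins in exactly one of them. Suppose that no $A_i$ contains both a shared arm and an idle arm. Then $O(\log m)$ comparisons determine the order of the ends of some edge of $\Gamma$.

*Proof:* Every permutation of a connected graph with $q$ vertices is a product of at most $q^2$ transpositions along edges. To see this, move the required item to a leaf of a spanning tree, delete the leaf, and continue. The two duels are thus joined by a sequence of $O(m^2)$ legal duels, in which neighbors differ by swapping the ends of an edge. Binary search finds neighbors with different results. Let $(\alpha,\beta)$ be the one in which the first die wins, and let $\{i,j\}$ be the edge.

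Put $\sigma_l=\mathbb 1\{l\in\alpha\}-\mathbb 1\{l\in\beta\}$. The swap changes the duel and does not exchange a shared arm with an idle arm, so $\sigma_i\ne\sigma_j$. Say $\sigma_i>\sigma_j$. The swap either leaves $\alpha$ unchanged or replaces $i$ by $j$ in it. It either leaves $\beta$ unchanged or replaces $j$ by $i$ in it. If $j\succ i$, the first die would still win by monotonicity. Hence $i\succ j$. ∎

Line 2 of Algorithm 2 is feasible because a connected graph has connected subgraphs of every smaller size. Its sets $A_i$ contain no shared or idle arm, and the duels $(\alpha,\beta)$ and $(\beta,\alpha)$ have opposite results. Each iteration therefore removes an edge. For $m+d\le|R|=O(m)$, Algorithm 2 saturates $R$ with $O(m^2\log m)$ comparisons.

### 3.2 Analysis of Algorithm 3

**Lemma 3.3:** Algorithm 3 returns a pool $R$ of at most $208m$ arms that contains the $2m$ best arms. It uses $O(n+m^2\log^2m)$ comparisons in expectation. Every rival of a die $\omega\subseteq R$ is dominated by a rival contained in $R$.

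*Proof:*

**(1) Correctness:** Since $\alpha\sqsupseteq\delta\sqsupseteq\beta$, line 5 succeeds. By monotonicity, a deleted arm $c$ satisfies $a\succ c$. The arm $a\in P_1$ is worse than all of $P_0$, so $c$ is not among the $2m$ best arms.

Let $\beta$ be a rival of $\omega$. At least $m-|\beta\cap R|=|\beta\setminus R|$ of the $2m$ best arms lie outside $\omega\cup\beta$. Substituting such arms for $\beta\setminus R$ gives a dominating die at the same distance from $\omega$.

**(2) Sample complexity:** Blocks have fewer than $2m$ arms, so $P_0,\dots,P_3$ have fewer than $13m$ arms in total. Every surviving $c\notin P$ satisfies $c\succ b$, so it is better than the $13m$-th best arm of $P$. The expected number of such arms is

$$\frac{13m(|R|-|P|)}{|P|+1}\le\frac{|R|}4 .$$

Also $|P|\le|R|/4$, so a pass at least halves the pool in expectation. A pass costs $|R|+O(m^2\log m)$ comparisons. The expected total is $O(n+m^2\log m\log n)$. This is $O(n+m^2\log^2m)$, as one sees by treating $n\le m^4$ and $n>m^4$ separately. ∎

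### 3.3 Analysis of the tests

In this subsection all dice lie in a saturated pool $R$, and the numbering, $\omega$ and $U$ are as in Algorithm 1. A *possible order* is a total order of $R$ that respects the order of the blocks.

**Lemma 3.4:** The following hold in every possible order.

(a) If $|U|\le k$, then $\omega$ dominates all its rivals.

(b) Let $\beta^*$ consist of the best $m-k$ arms of $\omega$ and the best $k$ arms outside $\omega$. Then $\beta^*$ dominates all rivals of $\omega$.

*Proof:* If an arm outside $\omega$ is better than an arm of $\omega$, then both lie in $U$.

(a) Suppose that $\omega$ fails to dominate a die $\beta$ at distance $\ell\ge k$. For some $j$, the $j$-th best arm of $\beta\setminus\omega$ is better than the $j$-th best arm of $\omega\setminus\beta$. Then $j$ arms outside $\omega$ are better than $\ell-j+1$ arms of $\omega$. Thus $|U|\ge\ell+1>k$.

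(b) Let $\beta_\ell$ consist of the best $m-\ell$ arms of $\omega$ and the best $\ell$ other arms. It dominates every die at distance $\ell$ from $\omega$. Passing to $\beta_{\ell+1}$ replaces the $(\ell+1)$-th worst arm of $\omega$ by the $(\ell+1)$-th best other arm. If this were an improvement for some $\ell\ge k$, we would have $|U|\ge2\ell+2>2d$. Hence $\beta_k\sqsupseteq\beta_{k+1}\sqsupseteq\cdots$. ∎

Two sets are *nested in* $C$ if one of their intersections with $C$ contains the other.

**Lemma 3.5:** Partition the arms into consecutive intervals $C_1,C_2,\dots$ of an order, best first. Suppose that dice $\alpha,\beta$ are nested in every $C_j$. Suppose also that $\alpha$ has at least as many arms as $\beta$ in every $C_1\cup\dots\cup C_j$. Then $\alpha\sqsupseteq\beta$.

*Proof:* Consider the number of arms of $\alpha$ minus the number of arms of $\beta$ among the $\ell$ best arms. As a function of $\ell$, it is monotone on each interval and nonnegative at both ends. ∎

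The *template* is the following duel. The arms $1,\dots,m-d$ are shared, the next $2d$ arms are dealt alternately to the two dice, and the other arms are idle. Call its winner $\alpha_0$ and its loser $\beta_0$. A *test* is a duel $(\alpha,\beta)$ obtained from $(\alpha_0,\beta_0)$ by permuting arms within blocks. No block contains both a shared and an idle arm, since blocks have fewer than $2d$ arms.

Fix a possible order. A test is *aligned* if, in every block, $\alpha$ is nested with $\omega$ and $\beta$ is nested with $\beta^*$. If a block ends at arm $p$, then $|\omega\cap[p]|\ge|\alpha\cap[p]|$ and

$$\begin{aligned}|\beta\cap[p]|&\ge\min(p,m-d)+\min((p-m)^+,d)\\&\ge\min(p,m-k)+\min((p-m)^+,k)=|\beta^*\cap[p]| .\end{aligned}$$

By Lemma 3.5, an aligned test therefore satisfies

$$\omega\sqsupseteq\alpha\quad\text{and}\quad\beta\sqsupseteq\beta^*.\tag{5}$$

A *covering family* is a set of tests that contains an aligned test for every possible order. Algorithm 1 uses a smallest one, which can be found without further duels.

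**Lemma 3.6:** If $|U|>k$, there is a covering family of size $O(d\Lambda)$.

*Proof:* We construct a random test that is aligned with probability $\Omega(1/\Lambda)$ in each possible order. The argument works for either naming of the two dice of the template. It uses only (4) and $d\le k\le\min(m,|R|-m)$.

Replace every die by its complement in $R$, and reverse the numbering and all orders. This preserves these conditions, distances, the definitions of the template and $\beta^*$, and alignment. It exchanges $U\cap\omega$ with $U\setminus\omega$. Since $|U|<2k$, we may therefore assume that $x=|U\cap\omega|$ is at most $k$.

**(1) Blocks other than $U$:** Such a block lies inside $\omega$ or outside it, so only the condition on $\beta$ matters. That condition is automatic except in at most two blocks. These are a block $V_1\ne U$ containing $m-k$ and $m-k+1$, and a block $V_2\ne U$ containing $m+k$ and $m+k+1$. We permute each of them uniformly at random, and regard a missing one as empty.

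Let $v=|V_2|$ and $c=|V_2\cap\beta^*|$. Then $c$ is the number of arms of $V_2$ numbered at most $m+k$. Because the template alternates, $|V_2\cap\beta|\le j$, where $j=\lceil c/2\rceil$. Hence

$$\mathbb P(V_2\cap\beta\subseteq\beta^*)\ge\binom cj\Big/\binom vj\ge\frac{(4/5)^v}{2v+2}=\Omega\big((3/4)^v\big).$$

Here we used $\binom cj\ge2^c/(c+1)$ and $\binom vj4^{-j}\le(5/4)^v$. The same calculation applies to $V_1\setminus\beta$ and $V_1\setminus\beta^*$. So all blocks other than $U$ satisfy the conditions with probability

$$\Omega\big((3/4)^{|V_1|+|V_2|}\big).\tag{6}$$

**(2) The block $U$, when $|U\setminus\omega|\le k$:** Here $\beta^*\cap U=U\setminus\omega$. Along the numbering of $U$, place first the arms belonging only to $\alpha$, then the shared or idle arms, and last the arms belonging only to $\beta$. Then $\alpha$ and $\omega$ meet $U$ in initial segments, while $\beta$ and $\beta^*$ meet it in final segments. Both conditions hold in $U$.

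By (4), $|V_1|+|V_2|\le2d+1-|U|\le r$. The test is thus aligned with probability $\Omega((3/4)^r)$, which is $\Omega(1/\Lambda)$ by Lemma 2.2.

**(3) The block $U$, when $|U\setminus\omega|>k$:** Now $V_2=\emptyset$ and $1\le x\le r-2$. The block $U$ contains no shared arm and exactly $d+x$ alternately dealt arms. Hence $|\alpha\cap U|\ge x$ and $|\beta\cap U|\le y_x$.

Choose $\beta\cap U$ uniformly in $U\setminus\omega$, independently of the permutation of $V_1$. Choose $\alpha\cap U$ among the remaining arms so that it contains $\omega\cap U$. Since $\beta^*\cap U$ is a $k$-subset of $U\setminus\omega$, it contains $\beta\cap U$ with probability at least

$$\binom k{y_x}\Big/\binom{|U|-x}{y_x}\ge\frac{(4/3)^{2d-1-|U|}}\Lambda\ge\frac{(4/3)^{|V_1|-1}}\Lambda .\tag{7}$$

The first inequality follows from (2) and (3). The second uses $|U|+|V_1|\le2d$, which follows from (4). The product of (6) and (7) is $\Omega(1/\Lambda)$.

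**(4) Covering:** Alignment depends on the order only through $\beta^*$. This die is determined by its intersection with $U\cup V_1\cup V_2$, so it has at most $2^{2d+1}$ values. By a union bound, $O(d\Lambda)$ independent random tests form a covering family with positive probability. ∎

### 3.4 Proof of Theorem 3.1

**(1) Correctness:** By Lemma 3.3 and monotonicity, it suffices to beat the rivals inside $R$. An output at line 5 is correct by Lemma 3.4(a). At line 7, $\alpha$ beats $\beta$ in some test that is aligned for the true order. By (5), $\omega$ beats $\beta^*$. By Lemma 3.4(b), it beats every rival.

**(2) Sample complexity:** At line 8, Lemma 3.2 applies with the blocks as the sets $A_i$, for as long as they remain connected. The quantity $\sum_C(|C|-1)$ is at most $2d-2$ after saturation, and it decreases whenever a block splits. Thus there are fewer than $2d$ rounds, each with $O(d\Lambda)$ tests. All applications of Lemma 3.2 to the final pool remove $O(m^2)$ edges in total. Together with Lemma 3.3, this proves (a).

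**(3) Noise:** Implement each comparison by Lemma A.2 with error $\gamma'=\gamma/(CQ)$, for a large constant $C$. If inconsistent answers make a step impossible, stop with any output. The expected number of comparisons up to the first error is $O(Q)$. Hence an error occurs with probability at most $\gamma$.

It remains to bound the cost of runs with errors. Only unrelated pairs are ever oriented, so the records always form a partial order. The bounds for Algorithm 2 and for lines 3–8 therefore hold whatever the answers are. Each pass of Algorithm 3 contains an error with conditional probability at most $1/4$, so it leaves at most $3/4$ of the pool in expectation. The expected number of comparisons is still $O(Q)$, and Lemma A.2 gives (b). ∎

### 3.5 Duels with ties

In many models, evenly matched dice tie or nearly tie. On the tractable side of the threshold, a gap is needed only when one die dominates the other.

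**Theorem 3.7:** Let $k\ge2d-1$. Suppose that the following hold for legal duels, with a known $h>0$.

- $\mu_{\alpha'\beta'}\ge\mu_{\alpha\beta}$ whenever $\alpha'\sqsupseteq\alpha$ and $\beta\sqsupseteq\beta'$.
- $\mu_{\alpha\beta}\ge(1+h)/2$ whenever $\alpha\sqsupseteq\beta$.

Other duels may be ties. Then $nm^{O(1)}h^{-2}\log^2(n/\gamma)$ duels suffice to find, with probability at least $1-\gamma$, a die that dominates all its rivals.

*Proof:* Suppose that a block has at least $2d$ arms. Take a connected subset of size $2d$, split it uniformly into halves, and add $m-d$ shared arms to obtain $\alpha,\beta$. By the ballot theorem, $\alpha\sqsupseteq\beta$ with probability $1/(d+1)$. Estimating $O(d\log(n/\gamma))$ such duels to within $h/8$ therefore finds one with $\mu_{\alpha\beta}-\mu_{\beta\alpha}\ge h/2$, with high probability.

Join $(\alpha,\beta)$ to $(\beta,\alpha)$ by at most $4d^2$ swaps along edges of the connected subset. Some swap lowers $\mu$ by at least $h/(8d^2)$. Estimate every duel of the sequence to within $h/(40d^2)$. The swap with the largest estimated decrease then truly decreases $\mu$. It orients an edge, as in Lemma 3.2. Repeating this makes every block smaller than $2d$.

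Keep a pool of $\min(n,4m)$ arms. While unseen arms remain, make all blocks smaller than $2d$, and replace an arm of the last block by an unseen arm. The deleted arm has more than $2m$ arms above it. Finally, make the blocks small once more and output $\omega$. Lemma 3.4(a) and the substitution in Lemma 3.3 show that $\omega$ dominates all its rivals.

There are $O(nm^2)$ orientations in total. Lemma A.1 and a union bound give the stated cost and error probability. ∎

## 4. Lower Bounds

An *ordered instance* is a consistent total order over dice in which the better die wins each duel with probability $(1+h)/2$. Such an instance satisfies all the assumptions of [1], including strong stochastic transitivity. We consider two cases, and put

$$K=1\ \text{ if }h=1,\qquad K=h^{-2}\log(1/\gamma)\ \text{ if }h\le1/2 .$$

In the first case $\gamma=0$ is allowed.

**Theorem 4.1:** Let $n\ge3m$ and $\gamma\le1/4$. Suppose that an algorithm finds a $k$-winner with probability at least $1-\gamma$ on every ordered instance with gap $h$. Then its worst-case expected number of duels on these instances is

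(a) $\Omega(Kn)$;

(b) $\Omega(K\Lambda)$, if $\gamma\le256^{-d}$;

(c) $\Omega(K(4/3)^{r/2})$, if $r\ge4\sqrt d$.

We use the *weakest-arm rule*: of two dice, the loser is the one holding the worst arm of their symmetric difference. This is a consistent total order.

### 4.1 The hard instances

Fix $x$ with $1\le x\le r-1$. Let $T$ be the first $m-x$ arms of $[n]$, let $U$ be the next $2d-1$, and let $L$ be the rest. Give arm $i$ the weight

$$w_i=1+2^{-i}\ \ (i\in T),\qquad w_i=0\ \ (i\in U),\qquad w_i=-1+2^{-i}\ \ (i\in L).$$

The instance $I_0$ orders the arms by index. It orders dice by total weight, and then by the weakest-arm rule.

For $G\subseteq U$, call a die *pure* if it lies in $T\cup G$. The instance $I_G$ orders the arms as $T,\ G,\ U\setminus G,\ L$, by index within each part. It orders dice first by purity, with pure dice on top, then by weight, and then by the weakest-arm rule.

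Improving an arm never harms purity or weight, and it improves the last criterion. So all these orders are consistent. A legal duel *detects* $G$ if its better die differs between $I_0$ and $I_G$.

**Lemma 4.2:**

(a) If a duel detects $G$, then its loser $\beta$ in $I_0$ satisfies $|\beta\cap U|\ge y_x$ and $\beta\cap U\subseteq G$.

(b) Every die $\omega$ has an $x$-set $S(\omega)\subseteq U$ with the following property. If $S(\omega)\not\subseteq G$ and $|G\setminus S(\omega)|\ge k$, then $\omega$ is not a $k$-winner of $I_G$.

*Proof:* (a) The symmetric difference in a legal duel has at least $2d$ arms, so it meets $T\cup L$. A nonempty signed sum of distinct numbers $2^{-i}$ is nonzero and has absolute value less than $1$. Hence the two dice have different weights.

Let $\alpha$ be the heavier die. Then $\beta$ can win in $I_G$ only if it is pure. In that case $\beta\cap L=\emptyset$, and the weights force $|\alpha\cap T|\ge|\beta\cap T|$. Therefore

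$$2|\beta\cap T|\le|T|+|\alpha\cap\beta|\le2m-x-d,$$

which gives $|\beta\cap U|\ge(d+x)/2$.

(b) Choose an $x$-set $S=S(\omega)\subseteq U$ nested with $\omega\cap U$. If $\omega$ were pure, then $|\omega\cap U|\ge x$, and so $S\subseteq\omega\cap U\subseteq G$. Thus $\omega$ is not pure.

The set $T\cup(G\setminus S)$ has at least $m-x+k\ge m$ arms. At most $m-x$ of them lie in $\omega$, whether $S\subseteq\omega$ or $\omega\cap U\subseteq S$. So this set contains a pure rival, which beats $\omega$. ∎

### 4.2 Proof of Theorem 4.1

**(1) Proof of (a):** The base instance is the weakest-arm rule with $1\succ2\succ\dots\succ n$. All its $k$-winners lie in $[2m]$, since any other die loses to a disjoint die inside $[2m]$.

For $i>2m$, define an alternative by moving arm $i$ to the top. Call a die *elite* if it contains $i$ and lies in $[2m]\cup\{i\}$. Rank elite dice first, and otherwise use the weakest-arm rule of the new order. This order is consistent. Every die inside $[2m]$ now loses to a disjoint elite die.

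Consider a duel $(\alpha,\beta)$, and let $j$ be the largest index in its symmetric difference, say $j\in\beta$. Suppose $j\ne i$. Then $j$ is still the worst arm of the symmetric difference, so $\beta$ can win in the alternative only if $\beta$ is elite and $\alpha$ is not. But if $\beta$ is elite, then $j\le2m$, and so $\alpha$ is elite too.

Each duel thus distinguishes at most one alternative from the base instance. Apply Lemma A.3 to each alternative and the event that the output lies in $[2m]$. Summing over the $n-2m\ge n/3$ alternatives proves (a).

**(2) Proof of (b):** By (a) we may assume $r\ge2$. Let $x$ attain the maximum in (2). Run the algorithm on $I_0$. Let $\omega$ be its output, $\tau$ its number of duels, and $N_G$ the number of these that detect $G$. We may assume $\mathbb E_0\tau<\infty$.

By Lemma 4.2(a), a duel detects at most a fraction $1/\Lambda$ of the $k$-subsets of $U\setminus S(\omega)$. So one of these subsets has $N_G\le\tau/\Lambda$. Put $M=2\mathbb E_0\tau/\Lambda$, and for each $k$-set $G\subseteq U$ let

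$$E_G=\{G\cap S(\omega)=\emptyset,\ N_G\le M\}.$$

By Markov's inequality, some $E_G$ occurs with probability at least $1/2$. Hence one fixed $G$ has $\mathbb P_0(E_G)\ge4^{-d}$. By Lemma 4.2(b), $\mathbb P_G(E_G)\le\gamma$.

If $h=1$ and $M<1$, these two probabilities are equal, a contradiction. So $\mathbb E_0\tau\ge\Lambda/2$ in this case.

If $h\le1/2$, let $Z$ be the likelihood ratio of $I_0$ to $I_G$ along the run. Put $\kappa=(1+3h^2)/(1-h^2)\le e^{6h^2}$. Under $I_G$, a detecting duel multiplies $Z^2$ by $\kappa$ in expectation, and other duels leave it unchanged. So $Z^2\kappa^{-N_G}$ is a nonnegative martingale. Optional stopping and the Cauchy–Schwarz inequality give

$$16^{-d}\le\big(\mathbb E_G[Z\mathbb 1_{E_G}]\big)^2\le\gamma\,\mathbb E_G[Z^2\mathbb 1_{E_G}]\le\gamma\kappa^M .$$

Since $16^d\gamma\le\sqrt\gamma$, we obtain $M\ge\ln(1/\gamma)/(12h^2)$.

**(3) Proof of (c):** Let $G$ be a uniformly random $g$-subset of $U$, where $g\ge k$. Suppose that

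$$\mathbb P(S\not\subseteq G,\ |G\setminus S|\ge k)\ge0.6\quad\text{for every $x$-set }S\subseteq U .\tag{8}$$

By Lemma 4.2(b), the output on $I_0$ is wrong for $I_G$ with probability at least $0.6$. By Lemma 4.2(a), each duel detects $G$ with probability at most $\binom g{y_x}/\binom{2d-1}{y_x}$. Lemma A.3 yields

$$\mathbb E_0\tau=\Omega\left(K\binom{2d-1}{y_x}\Big/\binom g{y_x}\right).\tag{9}$$

Take $x=\lceil4d/r\rceil\le r/2$ and $g=k+x-1$. Then $S\not\subseteq G$ implies $|G\setminus S|\ge k$. Moreover,

$$\mathbb P(S\subseteq G)\le\Big(1-\frac{r-x}{2d-1}\Big)^x\le e^{-1}.$$

So (8) holds. By (3), the ratio in (9) is at least $(4/3)^{r-x}\ge(4/3)^{r/2}$. ∎

## 5. Disjoint Duels with a Fixed Error Probability

A learner who may err need not certify a particular die. It is enough to know that a random candidate is likely to win, and this changes the base of the exponential. Let $H$ be the binary entropy in natural logarithms, and put

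$$\varphi(\xi)=2H\Big(\frac{1+\xi}4\Big)-\frac2{2-\xi}H\Big(\frac{(1+\xi)(2-\xi)}4\Big),\qquad c_1=\exp\max_{0\le\xi\le1}\varphi(\xi).$$

We have $c_1\ge e^{\varphi(0)}=8/(3\sqrt3)>4/3$. Numerically, $c_1\approx1.577$.

Suppose $y=(m+x)/2+o(m)$ and $g=2m^2/(2m-x)+o(m)$, with $y\le g$. Stirling's formula gives, uniformly in $0\le x\le m$,

$$\binom{2m}y\Big/\binom gy=\exp\big(m\varphi(x/m)+o(m)\big).\tag{10}$$

**Theorem 5.1:** Let $d=k=m$ and $n\ge3m$, let duels be noiseless, and fix $\gamma\in(0,1/4]$. Under monotonicity, $O(n)+c_1^{m+o(m)}$ duels in expectation suffice to find an $m$-winner with probability at least $1-\gamma$. In the worst case, $\Omega(n)+c_1^{m-o(m)}$ are necessary, even on ordered instances.

*Proof:* Let $m$ be large, and put $D=m^{2/3}$.

**(1) Lower bound:** Fix $\xi\in(0,1)$. In Section 4.1 take $x=\lfloor\xi m\rfloor$, and let $g=\lceil2m^2/(2m-x)+D\rceil$. For a random $g$-set $G$, the mean of $|G\setminus S|$ is at least $m+D/2-O(1)$, and $\mathbb P(S\subseteq G)=o(1)$. So (8) holds by Lemma A.1. Now use (9), (10), the continuity of $\varphi$ and Theorem 4.1(a).

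**(2) Algorithm:** Consider a round of Algorithm 1 that reaches line 6. Put

$$u=|U|,\qquad x=|U\cap\omega|,\qquad q=u-x-m,\qquad T=\omega\setminus U.$$

There is no block $V_1$, since $k=m$. If $q\le0$, the proof of Lemma 3.6 gives a covering family of size $O(m(4/3)^m)$. If $0<q\le m^{0.9}$, the left side of (7) is at least $(2m)^{-q}$, which gives a family of size $e^{o(m)}$. We leave these rounds unchanged.

If $q>m^{0.9}$, we instead run independent tests, each obtained by permuting $U$ uniformly. If a test is lost, we go to line 8. Otherwise we output $T\cup S$, where $S$ is a uniformly random $x$-subset of $U$.

We prove below the following claim: if $T\cup S$ fails to be a winner with probability more than $\gamma/2$, then a random test is lost with probability at least $c_1^{-m-o(m)}$. Consequently $c_1^{m+o(m)}$ tests miss this situation with probability at most $\gamma/(4m)$. There are fewer than $2m$ rounds, so the total error is at most $\gamma$. The cost follows as in Section 3.4.

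**(3) Proof of the claim:** Let $G$ be the best $g=\lfloor mu/(u-x)-D\rfloor$ arms of $U$. By Lemma A.1, $|S\cap G|$ is within $D/2$ of $gx/u$ with probability $1-o(1)$. So there is a value $j$ in this range such that, given $|S\cap G|=j$, the die $T\cup S$ fails with probability more than $\gamma/4$. Since $(u-x)/u\ge1/2$, this value satisfies

$$m-2D\le g-j\le m .\tag{11}$$

Let $(\alpha,\beta)$ be a random test. Both dice lie in $T\cup U$. The numbers $a=|\alpha\cap U|$ and $b=|\beta\cap U|$ are within $1/2$ of $(m+x)/2$. Since $m-x\ge q+1$, we have $a-x\ge q/2$ and $m-b\ge q/2$. Also $u-g\ge q$. Consider the event

$$E=\{\beta\cap U\subseteq G,\ \ |\alpha\cap(U\setminus G)|\ge x-j\}.$$

Its first condition has probability $\binom gb/\binom ub$. Replacing $u$ by $2m$, also in the definition of $g$, only decreases this ratio. So it is at least $c_1^{-m-o(m)}$ by (10).

Given the first condition, the mean of $|\alpha\cap(U\setminus G)|$ is at least $a(u-g)/u$. This exceeds $x-j$ by at least

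$$\frac{(a-x)(u-g)}u-\frac D2\ge\frac{q^2}{4m}-\frac D2=\Omega(m^{0.8}).$$

By Lemma A.1, $\mathbb P(E)\ge c_1^{-m-o(m)}$.

On $E$, construct an $x$-set $S$ as follows. Choose $S\setminus G$ uniformly among the $(x-j)$-subsets of $\alpha\cap(U\setminus G)$. Choose $S\cap G$ uniformly among the $j$-subsets of $G\setminus\beta$ that are nested with $\alpha\cap G$. This is possible because (11) gives $g-j\ge b$. The construction is invariant under permutations of $G$ and of $U\setminus G$. Hence, given $E$, the set $S$ is uniform subject to $|S\cap G|=j$.

The strongest rival $\beta^*$ of $T\cup S$ consists of the best $m$ arms of $U\setminus S$. By (11), $\beta^*\cap G=G\setminus S\supseteq\beta\cap G$. Apply Lemma 3.5 to the intervals $T$, $G$, $U\setminus G$ and the rest of the pool.

- The die $\beta$ lies in $T\cup G$, and $\beta^*$ avoids $T$. Hence $\beta\sqsupseteq\beta^*$.
- The die $T\cup S$ contains $T$, and it has no more arms than $\alpha$ in $U\setminus G$. Hence $T\cup S\sqsupseteq\alpha$.

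So whenever $T\cup S$ fails, $\alpha$ loses to $\beta$. A random test is therefore lost with probability at least $(\gamma/4)\mathbb P(E)$. ∎

## 6. Concluding Remarks

For monotone noiseless duels and $n\ge3m$, we determined the cost of finding a winner without error up to a factor $O(m^2)$, for every $d\le k$. The cost is governed by $2d-k$, and a total order over dice reduces it by no more than that factor. Against disjoint rivals, permission to share half of the arms brings the cost down from exponential in $m$ to $O(n+m^2\log^2m)$.

Several questions remain. With a fixed error probability, we found the exact base only for disjoint duels, and our general exponential bound needs $r\ge4\sqrt d$. Our hard instances are general consistent orders, and we do not claim that they have the form (1). It would be interesting to know whether rolled dice have the same threshold.

## Appendix A: Probabilistic tools

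**Lemma A.1** (Hoeffding [4]): Let $X$ be a sum of $N$ variables with values in $\{0,1\}$, either independent or drawn without replacement from a finite population. Then $\mathbb P(|X-\mathbb EX|\ge t)\le2e^{-2t^2/N}$.

**Lemma A.2** (cf. [5], [7]): For $\gamma'\le1/4$, a comparison can be made with error at most $\gamma'$, without knowing $h$, using $O(h^{-2}(\log\log(4/h)+\log(1/\gamma')))$ duels in expectation.

*Proof:* At stage $t=1,2,\dots$, play $\lceil4^t\ln(4t^2/\gamma')\rceil$ fresh duels. Stop if their mean differs from $1/2$ by more than $2^{-t}$, and answer accordingly. By Lemma A.1, the mean is off by more than $2^{-t}$ with probability at most $\gamma'/(2t^2)$. These probabilities sum to less than $\gamma'$. Once $2^{-t}<h/4$, each stage stops with probability at least $7/8$. Summing the expected costs of the stages proves the bound. ∎

**Lemma A.3:** Let $\gamma\le1/4$, and let $h$ and $K$ be as in Section 4. Take an ordered instance $I_0$ and an independently chosen random ordered instance $I_G$, both with gap $h$. Let $N_G$ count the duels played whose better die differs between them. Suppose that events $E_G$, determined by the run, satisfy $\mathbb P_0(E_G)\ge0.6$ and $\mathbb P_G(E_G)\le\gamma$ on average over $G$. Then $\mathbb E_0N_G=\Omega(K)$ on average over $G$.

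*Proof:* If $h=1$, the two runs can be coupled to agree unless $N_G\ge1$. So this event has probability at least $0.35$.

If $h\le1/2$, the change-of-measure inequality [6, Lemma 1] states that

$$\mathbb E_0[N_G]\ \mathrm{kl}\Big(\frac{1+h}2,\frac{1-h}2\Big)\ge\mathrm{kl}\big(\mathbb P_0(E_G),\mathbb P_G(E_G)\big),$$

where $\mathrm{kl}$ is the binary relative entropy. The divergence on the left is $O(h^2)$. By convexity, the average of the right side is at least $\mathrm{kl}(0.6,\gamma)=\Omega(\log(1/\gamma))$. ∎
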